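\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[2][]{\lVert #2\rVert_{#1}}
\newcommand{\fnorm}{f^{\lVert\dagger\rVert}}
\newcommand{\flsq}{f_{\textup{lsq}}}
\newcommand{\flsqm}{f_{\textup{lsq-m}}}
\newcommand{\flsqn}{f_{\textup{lsq-n}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\title{Running Times meet Moore-Penrose: A Short Proof of the
Banach-Mazur Non-Approximability of the Pseudoinverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

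\begin{document}
\maketitle

\begin{abstract}
The pseudoinverse is a basic tool of linear algebra, yet it cannot be
computed with error control from approximations of a matrix. Boche, Fono,
and Kutyniok proved that, for $m,n\geq 2$, no Banach-Mazur computable
function approximates it with bounded error on the $m\times n$ matrices of
Frobenius norm at most $\sqrt2$, and they obtained corresponding results for
five related functions. We give a short proof of their full theorem directly
from the undecidability of the halting problem. If $T$ is the running time
of a Turing machine, then $\diag(1,1/T)$ can be approximated without knowing
whether $T$ is finite, whereas any upper bound on its pseudoinverse tells us
how long to wait for the machine to halt. This one family of matrices
settles all six functions. For the least squares residual, with right-hand
sides of norm at most $\sqrt2$, it also improves the lower bound on the
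error from $1/4$ to the optimal value $1/\sqrt2$.
\end{abstract}

\section{Introduction}

The pseudoinverse \cite{Moore,Penrose} extends matrix inversion to singular
and rectangular matrices, and it describes both the solutions and the
conditioning of least squares problems \cite{Stewart}. A digital computer
has access to a general complex matrix only through rational approximations.
Which tasks of linear algebra remain solvable under this restriction is a
question of computable analysis, see \cite{ZB}. For the pseudoinverse,
Boche, Fono, and Kutyniok \cite[Theorem~6]{BFK} gave a strongly negative
answer: if the matrices have at least two rows and two columns, then no
algorithm achieves any finite error bound on the Frobenius ball of radius
$\sqrt2$.

Their proof has two layers. The first is a general non-approximability
lemma, whose proof is deferred to \cite{BFKinv}, a work that in turn adapts
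ideas from \cite{BHV,CAH}. The lemma requires an effectively convergent
sequence of inputs whose function values stay a fixed distance away from the
value at the limit. The second layer estimates this gap for each of six
functions, and once more for general norms. Arbitrarily large gaps are
obtained by passing to tails of the sequence. A related gap criterion for
optimization problems appears in \cite{LBK}. One can also deduce the theorem
from Mazur's theorem on the continuity of Banach-Mazur computable functions
\cite{Mazur,AB}. That deduction is brief, but the entire
computability-theoretic work is then done inside the continuity theorem,
whose usual proof again extracts a gap and converts it into a decision
procedure.

We therefore ask whether a general criterion is needed at all, or whether an
approximate pseudoinverse decides the halting problem directly.

\subsection{Problem Statement}

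For $A\in\C^{m\times n}$, the pseudoinverse $A^\dagger$ is the unique
$X\in\C^{n\times m}$ such that $AXA=A$, $XAX=X$, and both $AX$ and $XA$ are
Hermitian \cite{Penrose}. Substitution into these conditions shows that
\begin{equation}\label{eq:block}
  \begin{pmatrix} M&0\\0&0\end{pmatrix}^{\!\dagger}
  =\begin{pmatrix} M^{-1}&0\\0&0\end{pmatrix}
  \qquad\text{for every invertible } M,
\end{equation}
with zero blocks of the appropriate, possibly empty, sizes. Following
\cite{BFK}, we study six functions of $A\in\C^{m\times n}$ and $b\in\C^m$:
\begin{enumerate}[label=\Roman*.,itemsep=0pt]
  \item the pseudoinverse $f^\dagger(A)=A^\dagger$;
  \item its norm $\fnorm(A)=\norm[F]{A^\dagger}$;
  \item the least squares residual
        $\flsq(A,b)=\min_{v\in\C^n}\norm[2]{Av-b}$;
  \item the least squares solution of minimal norm $\flsqm(A,b)=A^\dagger b$;
  \item its norm $\flsqn(A,b)=\norm[2]{A^\dagger b}$;
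  \item the condition number $\kappa(A)=\norm[F]{A}\norm[F]{A^\dagger}$.
\end{enumerate}
The codomain is $\C^{n\times m}$ for I., $\C^n$ for IV., and $\R$ otherwise.
We write $|\cdot|$ for the absolute value of a number, the Euclidean norm of
a vector, and the Frobenius norm of a matrix alike. If $h$ is one of I.--VI.,
we let $K$ be the set of its inputs with $\norm[F]{A}\leq\sqrt2$ and, where
$b$ occurs, $\norm[2]{b}\leq\sqrt2$. The error of a function $\hat h$ with
the same domain and codomain as $h$ is
\[
  \err(\hat h):=\sup_{x\in K}|h(x)-\hat h(x)|.
\]
The problem is to determine how small this error can be for computable
$\hat h$.

\subsection{Contributions}

Throughout, $m,n\geq2$.
\begin{itemize}
  \item We prove all parts of \cite[Theorem~6]{BFK}, including the statement
  on arbitrary norms, without an auxiliary lemma or a continuity theorem
  (Theorem~\ref{thm:main}). We place the reciprocal of a running time on the
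  diagonal of a matrix, so that its pseudoinverse contains the running time
  itself. Five of the six functions are then covered by one inequality. For
  them we need no gap, no function value at the limit matrix, and no choice
  of inputs depending on the error bound or the norm. On the same matrices,
  the sixth function vanishes exactly if the machine halts.
  \item Two by-products come with the argument. The lower bound $1/4$ for
  the residual in \cite{BFK} improves to $1/\sqrt2$, which is optimal.
  Moreover, the pseudoinverse remains non-approximable on the matrices whose
  non-zero entries are bounded away from zero (Corollary~\ref{cor:eps}),
  which corrects \cite[Proposition~17]{BFK}.
\end{itemize}

The ingredients are known. The matrices $\diag(1,\varepsilon)$ are those
used in \cite{BFK}, and they are the standard example for the discontinuity
of the pseudoinverse. Encoding a computation in a real number that vanishes
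exactly if the computation never ends is the classical way to show that zero
tests are not effective \cite[Chapter~0]{PR}, and our treatment of the
residual is just this argument. That running times have no recursive bound
is also classical, see \cite{Rado} and the waiting lemma in
\cite[Chapter~0]{PR}. Our contribution is the observation that reading off
such a bound from the output replaces both layers of the original proof.

\subsection{Outline}

Section~\ref{sec:comp} fixes the model of computation, and
Section~\ref{sec:results} states the results. Their complete proofs are in
the Appendix.

\section{Digital Computations}\label{sec:comp}

We model digital computers by Turing machines \cite{Turing}. Fix a standard
enumeration of these machines by $k\in\N=\{1,2,\dots\}$, and let
\[
  T_k\in\N\cup\{\infty\}
\]
be the number of steps that the $k$-th machine performs on empty input. We
count halting as a step, so that $T_k\geq1$, and we set $1/\infty:=0$. The
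only result of computability theory that our proofs use is the
undecidability of the halting problem: \emph{no Turing machine decides,
given $k$, whether $T_k<\infty$.}

\subsection{Computable Analysis}

We call a number, vector, or matrix \emph{rational} if all its entries have
rational real and imaginary parts. Background on the following notions can
be found in \cite{PR,AB}.

\begin{definition}
A sequence $(x_k)_{k\in\N}$ of numbers, vectors, or matrices of a fixed size
is \emph{computable} if some Turing machine, given $k,j\in\N$, returns a
rational $r_{k,j}$ with $|x_k-r_{k,j}|\leq1/j$. Pairs $(A,b)$ are treated
componentwise. A function is \emph{Banach-Mazur computable} if the image of
every computable sequence in its domain is a computable sequence.
\end{definition}

\begin{remark}\label{rm:BT}
In \cite{BFK}, computable sequences are defined entrywise and with accuracy
$2^{-N}$, which gives the same notion after reindexing. A function is
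\emph{Borel-Turing computable} if a single machine converts effective
rational approximations of any computable input into such approximations of
the output. Running this machine on $(r_{k,j})_{j\in\N}$ for each $k$ shows
that the function is Banach-Mazur computable. Hence, the negative results
below hold for both notions.
\end{remark}

\section{Main Results}\label{sec:results}

We first state the non-approximability theorem and then apply its proof to a
restricted input domain.

\subsection{Banach-Mazur Non-Approximability via Running Times}

Why should an inaccurate pseudoinverse be hard to compute? To approximate
$1/T_k$, we need not know whether the $k$-th machine halts, because after a
long simulation without halting, zero is a good approximation either way.
In contrast, even a very crude upper bound on a finite $T_k$ tells us when
the simulation may be abandoned. The pseudoinverse turns the first kind of
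information into the second. This leads to the following theorem, which is
\cite[Theorem~6]{BFK} with $1/\sqrt2$ in place of $1/4$.

\begin{theorem}\label{thm:main}
Let $m,n\geq2$, let $h$ be one of the functions I.--VI., and let $\hat h$
have the same domain and codomain as $h$. Then $\hat h$ is not Banach-Mazur
computable in each of the following cases:
\begin{enumerate}[label=(\roman*)]
  \item $h\in\{f^\dagger,\fnorm,\kappa\}$ and $\err(\hat h)<\infty$, where
  arbitrary norms may be used instead of $\norm[F]{\cdot}$ in the
  definitions of $\fnorm$ and $\kappa$;
  \item $h=\flsq$ and $\err(\hat h)<1/\sqrt2$;
  \item $h\in\{\flsqm,\flsqn\}$ and $\err(\hat h)<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The constant in (ii) is optimal. On $K$ we have
$0\leq\flsq(A,b)\leq\norm[2]{b}\leq\sqrt2$, so the computable constant
function $\hat h\equiv1/\sqrt2$ has error at most $1/\sqrt2$.
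\end{remark}

\subsection{Matrices with Non-Zero Entries Bounded Away from Zero}

Is the breakdown caused by the small entry $1/T_k$? To examine this, consider
for $\varepsilon>0$ the set
\[
  \C^{m\times n}_\varepsilon:=\{A\in\C^{m\times n}:
  \text{every non-zero entry of $A$ has modulus greater than }\varepsilon\}.
\]
A running time can be stored in a determinant just as well as in an entry,
so the answer is negative.

\begin{corollary}\label{cor:eps}
Let $m,n\geq2$ and $\varepsilon>0$. No Banach-Mazur computable function
$\hat h\colon\C^{m\times n}_\varepsilon\to\C^{n\times m}$ satisfies
$\sup_{A\in\C^{m\times n}_\varepsilon}\norm[F]{A^\dagger-\hat h(A)}<\infty$.
\end{corollary}

\begin{remark}
By Remark~\ref{rm:BT}, the pseudoinverse is thus not Borel-Turing computable
on $\C^{m\times n}_\varepsilon$ for $m,n\geq2$, contrary to
\cite[Proposition~17]{BFK}. The argument given there assumes that close
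approximations with the correct zero pattern have the correct rank, which
fails for the $2\times2$ matrix of ones. The main theorem of \cite{BFK} does
not depend on that proposition.
\end{remark}

\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm:main}}

We pad $2\times2$ matrices with zero rows and columns to the indicated size,
and $e_2$ denotes the second standard basis vector.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set
\[
  A_k:=\diag(1,1/T_k)\in\C^{m\times n},\qquad b:=\sqrt2\,e_2\in\C^m,
\]
and let $x_k$ be $A_k$ or $(A_k,b)$, according to the domain of $h$. Then
$1\leq\norm[F]{A_k}\leq\sqrt2$ and $x_k\in K$. The sequence $(x_k)$ is
computable, since simulating the $k$-th machine for $j$ steps yields the
rational number $1/\min\{T_k,j\}$, which is within $1/j$ of $1/T_k$.
Suppose that $\hat h$ is Banach-Mazur computable. Then $y_k:=\hat h(x_k)$ is
a computable sequence, and we obtain a contradiction by deciding whether
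$T_k<\infty$.

\medskip\noindent\emph{Cases (i) and (iii).}
If $T_k<\infty$, then \eqref{eq:block} gives
$A_k^\dagger=\diag(1,T_k)\in\C^{n\times m}$ and
$A_k^\dagger b=\sqrt2\,T_k\,e_2$. So each of the five functions satisfies
\begin{equation}\label{eq:key}
  |h(x_k)|\geq c\,T_k\qquad\text{whenever } T_k<\infty,
\end{equation}
with $c=1$. Other norms in $\fnorm$ and $\kappa$ only change the constant
$c>0$, because every norm on a space of matrices dominates a positive
multiple of $\norm[F]{\cdot}$. Fix once and for all an integer
$L\geq\max\{1,\err(\hat h)\}/c$. Then
\[
  T_k\leq\frac{|y_k|+\err(\hat h)}{c}\leq L\,(|y_k|+1)
  \qquad\text{whenever } T_k<\infty.
\]
Given $k$, use a rational approximation of $y_k$ to find an integer
$N\geq|y_k|+1$, and run the $k$-th machine for $LN$ steps. If it has not
halted by then, it never halts.

\medskip\noindent\emph{Case (ii).}
If $T_k<\infty$, then $b$ lies in the range of $A_k$, so $h(x_k)=0$ and
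$y_k<1/\sqrt2$. If $T_k=\infty$, then $b$ is orthogonal to that range, so
$h(x_k)=\sqrt2$ and $y_k>1/\sqrt2$. Given $k$, approximate the distinct
numbers $y_k$ and $1/\sqrt2$ until their error intervals are disjoint. This
reveals which one is larger, and hence whether the machine halts.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:eps}}

The argument for case (i) applies to any computable sequence that satisfies
\eqref{eq:key} and lies in the set on which the error is bounded. It
therefore suffices to find such a sequence in $\C^{m\times n}_\varepsilon$.

\begin{proof}[Proof of Corollary \ref{cor:eps}]
Fix an integer $q>\varepsilon$ and set
\[
  x_k:=q\begin{pmatrix}1&1\\1&1+1/T_k\end{pmatrix}
  \in\C^{m\times n}_\varepsilon.
\]
This sequence is computable because $(1/T_k)_{k\in\N}$ is. If $T_k<\infty$,
then \eqref{eq:block} gives
\[
  x_k^\dagger=\frac1q\begin{pmatrix}T_k+1&-T_k\\-T_k&T_k\end{pmatrix}
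  \in\C^{n\times m},
\]
so \eqref{eq:key} holds for $h=f^\dagger$ with $c=1/q$.
\end{proof}

\end{document}
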